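\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Horizon-independent patterns of optimal controls]{Horizon-independent bounds on optimal control patterns\\ for two classes of commuting switched systems}
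\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, for two classes of switched linear systems with commuting modes, every optimal relaxed control of finite cost consists of at most $N$ bang and singular arcs, where $N$ depends neither on the initial state nor on the horizon, which may be infinite. The first class has any number of normal modes, and $N$ depends only on the matrices. The second has two modes with real spectra, and $N$ depends only on the dimension. The running cost is a non-negative, strictly increasing function of the Euclidean norm of the state, with arbitrary time dependence. A time-varying upper bound on that norm may be imposed. No genericity or sign condition is required. An example shows that commutativity alone is not sufficient.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we look for optimal control problems whose optimal controls have a bounded number of arcs as the horizon $[0,T]$ grows, up to and including $T=\infty$. The question comes from the work of Della Rossa and Freddi \cite{DF}. Using $\Gamma$-convergence, they gave conditions under which a structure shared by the finite-horizon optima passes to at least one infinite-horizon optimum; see \cite{DFA} for dissipative systems. To describe an infinite-horizon optimum by such a theorem, one must already know that the finite-horizon optima consist of $N$ explicit pieces, with $N$ independent of $T$. In \cite{DF} this is checked case by case. The main new example there is the relaxed switched system
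\begin{equation}\label{eq:sys}
x'(t)=\sum_{i=1}^M u_i(t)A_ix(t),\qquad x(0)=x_0\in\R^n,\qquad u_i\ge0,\quad \sum_{i=1}^Mu_i=1,
\end{equation}
with two commuting modes and cost $\int_0^T|x|^2\,dt$. A sign condition on $A_1,A_2$ rules out singular arcs and leaves at most one switch \cite[Theorem 8.2]{DF}.

We show that a pattern of bounded length always exists for commuting modes in two cases: when the modes are normal, however many they are, and when there are two modes with real spectra. Singular arcs and degenerate junctions are allowed. The bound holds for every optimal control of finite cost, for every $x_0$ and every $T\le\infty$. It is the same for all running costs $\ell(t,|x|)\ge0$ that increase strictly with $|x|$, and for all state constraints $|x(t)|\le R(t)$. The bounds are not explicit, so the results complement \cite[Theorem 8.2]{DF} and do not contain it.

The model for such statements is Feldbaum's theorem \cite{Fel}. For a controllable single-input linear system with real spectrum, time-optimal controls have at most $n$ arcs on any horizon, whereas with complex eigenvalues the number typically grows with $T$ \cite{DOM}. For nonlinear systems, switching times may accumulate even in finite time \cite{ZB}. The classical finiteness theorems of Sussmann \cite{Su79,Su87} concern a single input and are local, or restricted to compact sets and bounded times. For controls in a polyhedron, neighbourhoods of singular extremals are studied in \cite{Lok}. Global bounds are known for reachability under nilpotency assumptions \cite{ML,SM}. They do not apply here, since adding the running cost as a state destroys commutativity and, in general, nilpotency. For positive systems in which the control acts on the diagonal, convexity of the problem was established in \cite{Col}; see also \cite{HV}. To the best of our knowledge, no horizon-independent bound on the number of arcs was known for \eqref{eq:sys} with general diagonal modes, even with quadratic cost.

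The difficulty is a lack of compactness. On long horizons the components of the state separate exponentially, so the Hessian of the cost degenerates. Moreover, a singular control may stay arbitrarily close to the boundary of its face for an arbitrarily long time. For normal modes we first prove a piecewise exponential turnpike estimate, one coordinate at a time (see \cite{TZ} for turnpike theory). We then blow up the remaining differences between velocities and find a set of modes which, once left, cannot be used again. Ordering coordinates by their weights is reminiscent of the layered least squares of \cite{VY}, and the comparison with one reference flow is in the spirit of \cite{Su82}. With two modes and real spectra the problem need not be convex, and we use a separate, planar comparison argument. Both proofs rely on the o-minimality of the real exponential field \cite{Wil}.

The material is arranged as follows. Section~\ref{sec:eff} defines patterns and efficient controls, and Section~\ref{sec:main} states the main results. Sections~\ref{sec:ext}, \ref{sec:turn} and \ref{sec:count} treat normal modes, and Section~\ref{sec:two} treats two modes with real spectra. In Section~\ref{sec:hor} we let the horizon tend to infinity. Section~\ref{sec:appl} contains examples and an application to treatment scheduling. Appendix~\ref{sec:app} recalls the facts we use on definable families and weighted projections.

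\medskip
\noindent\textbf{Notation:} $|\cdot|$ and $\ip\cdot\cdot$ are the Euclidean norm and scalar product, and $\perp$ always refers to this product. Products and exponentials of vectors are taken componentwise, and $\one=(1,\dots,1)$. We put $\Phi(\zeta)=\sum_j\e^{\zeta_j}$, and $\zeta[S]=\sum_{j\in S}\zeta_j$ for a set of indices $S$. The simplex of control values in \eqref{eq:sys} is $\Delta$, and $\supp u=\{i:u_i>0\}$. The derivative in the direction $v$ is $\partial_v$. A function has \emph{constant sign} if it is everywhere positive, everywhere negative or identically zero.

\section{Efficient controls and their patterns}\label{sec:eff}

Throughout, $A_1,\dots,A_M\in\R^{n\times n}$ commute pairwise. The control space $\cU=L^\infty((0,\infty),\Delta)$ carries the weak$^\star$ topology, in which it is compact and metrizable. The solution of \eqref{eq:sys} is
\begin{equation}\label{eq:clock}
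x^u(t)=\exp\Big(\sum_i\tau_i(t)A_i\Big)x_0,\qquad \tau(t):=\int_0^tu(s)\,ds.
\end{equation}
We call the $\tau_i$ \emph{clocks}. Convergence in $\cU$ implies locally uniform convergence of clocks and states. Note that $\partial|x|^2/\partial\tau_i=2x^\top A_ix$.

\begin{definition}[arcs and patterns]
Let $\varnothing\ne I\subseteq\{1,\dots,M\}$. An open interval is an \emph{$I$-arc} of $u\in\cU$ if, on that interval, $\supp u\subseteq I$ almost everywhere and $x^\top A_ix=x^\top A_lx$ for all $i,l\in I$, where $x=x^u$. The arc is \emph{bang} if $I$ is a singleton and \emph{singular} otherwise.

The control $u$ has the \emph{pattern} $(I_1,\dots,I_N)$ on $(0,T)$, with \emph{junction times} $0=t_0\le\dots\le t_N=T$, if each $(t_{j-1},t_j)$ is empty or an $I_j$-arc. We then say that $u$ has \emph{at most $N$ arcs} on $(0,T)$.
\end{definition}

We shall use only the following consequence of optimality, which refers to no particular cost.

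\begin{definition}[efficient control]
Let $T\in(0,\infty]$. A control $u\in\cU$ is \emph{efficient} on $(0,T)$ if there are no $S<T$ and $\tilde u\in\cU$ such that $\int_0^S\tilde u=\int_0^Su$ and $|x^{\tilde u}|\le|x^u|$ on $[0,S]$, with strict inequality at some time.
\end{definition}

\begin{lemma}[closure]\label{lem:clos}
Let $T_k\to T\in(0,\infty]$ and $u_k\to u$ in $\cU$, where $u_k$ has at most $N$ arcs on $(0,T_k)$. Along a subsequence the $u_k$ have a common pattern of length $N$, and their junction times converge in $[0,\infty]$. The control $u$ has this pattern on $(0,T)$, with the limit junction times.
\end{lemma}

\begin{proof}
There are finitely many patterns of length $N$, and $[0,\infty]$ is compact. A compact subset of the $j$-th limit interval lies in the $j$-th arc of $u_k$ for large $k$. Both conditions defining an arc pass to the limit there.
\end{proof}

\begin{lemma}[exchange]\label{lem:exch}
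Let $u$ be efficient on $(0,T)$, and let $x^\top A_ix>x^\top A_lx$ on $(a,b)\subseteq(0,T)$. Then there is $t_*\in[a,b]$ such that $u_i=0$ a.e.\ on $(a,t_*)$ and $u_l=0$ a.e.\ on $(t_*,b)$.
\end{lemma}

\begin{proof}
Otherwise a compact subinterval of $(a,b)$ contains sets $S,S'$ of equal positive measure, with $S$ to the left of $S'$, such that $u_i\ge\delta>0$ on $S$ and $u_l\ge\delta$ on $S'$. Move an amount $\varepsilon<\delta$ from $u_i$ to $u_l$ on $S$, and from $u_l$ to $u_i$ on $S'$. Then $\tau_l$ increases and $\tau_i$ decreases by $\varepsilon\chi(t)$, where $\chi\ge0$ is not identically zero and has compact support in $(a,b)$. The change in $|x|^2$ is $-2\varepsilon\chi\,x^\top(A_i-A_l)x+O(\varepsilon^2\chi^2)$. For small $\varepsilon$ this contradicts efficiency.
\end{proof}

\section{Standing assumptions and main results}\label{sec:main}

We state the results here and prove them in the following sections. Besides commutativity, we assume one of the following:
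\begin{itemize}
\item[(H1)] the matrices $A_1,\dots,A_M$ are normal (for instance symmetric, or diagonal);
\item[(H2)] $M=2$, and all eigenvalues of $A_1$ and $A_2$ are real.
\end{itemize}

\begin{theorem}[normal modes]\label{thm:normal}
Let $A_1,\dots,A_M$ commute and satisfy \textup{(H1)}. There is $N=N(A_1,\dots,A_M)$ such that, for all $x_0\in\R^n$ and $T\in(0,\infty]$, every control that is efficient on $(0,T)$ has at most $N$ arcs on $(0,T)$.

If in addition the vectors $(A_i+A_i^\top)x_0$ are affinely independent, such a control is real analytic on each arc, and it is determined by $x_0$, its pattern and its junction times.
\end{theorem}

\begin{theorem}[two modes with real spectra]\label{thm:two}
For every $n$ there is $N=N(n)$ with the following property. If $A_1,A_2\in\R^{n\times n}$ commute and satisfy \textup{(H2)}, then for all $x_0\in\R^n$ and $T\in(0,\infty]$, every control that is efficient on $(0,T)$ has at most $N$ arcs on $(0,T)$.
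\end{theorem}

To apply these theorems to optimal control, we take
\begin{itemize}
\item[(a)] a function $\ell:[0,\infty)^2\to[0,\infty)$, measurable in the first variable, and continuous and strictly increasing in the second;
\item[(b)] prices $\lambda\in[0,\infty)^M$ and an arbitrary function $R:[0,\infty)\to[0,\infty]$.
\end{itemize}
For $T\in(0,\infty]$ we set
\[
\cF_T(u)=\int_0^T\ell(t,|x^u(t)|)+\ip{\lambda}{u(t)}\,dt\quad\text{if }|x^u(t)|\le R(t)\text{ for all }t\in[0,T),
\]
and $\cF_T(u)=+\infty$ otherwise.

\begin{cor}[existence and preservation of patterns]\label{cor:main}
Let the modes commute and satisfy \textup{(H1)} or \textup{(H2)}, and let $N$ be given by the corresponding theorem. The following holds for every $x_0$ and all $\ell,\lambda,R$ as in \textup{(a)} and \textup{(b)}.
\begin{enumerate}
\item If $T\in(0,\infty]$ and $\inf\cF_T<\infty$, then $\cF_T$ has minimizers, and each of them has at most $N$ arcs on $(0,T)$.
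\item Suppose that $\inf\cF_\infty<\infty$, that $T_k\to\infty$, and that $u_k$ minimizes $\cF_{T_k}$. Along a subsequence the $u_k$ have a common pattern of length $N$ and converge to a minimizer of $\cF_\infty$ with that pattern. Its junction times are the limits in $[0,\infty]$ of those of $u_k$.
\end{enumerate}
\end{cor}

\begin{rem}
The competitors in the definition of efficiency do not change the final state. Hence, for $T<\infty$, the bound $N$ also holds for minimizers of finite cost under arbitrary terminal costs and terminal constraints. Under (H2), a change of basis shows that $|x|^2$ may be replaced by any positive definite quadratic form.
\end{rem}

\section{Normal modes: extremals and their basic properties}\label{sec:ext}

Under (H1), one unitary matrix diagonalizes all the $A_i$. Let $\xi_j$ be the corresponding complex coordinates of $x$. A coordinate that vanishes initially vanishes forever, and we discard it. There are finitely many choices of discarded coordinates, and the case $x_0=0$ is trivial. So we may assume that no coordinate vanishes, and we still call their number $n$.

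Put $y_j=|\xi_j|^2$ and $z_j=\log y_j$. Let $a_i\in\R^n$ be the vector of twice the real parts of the corresponding eigenvalues of $A_i$. Then
\begin{equation}\label{eq:log}
z'=a(u):=\sum_iu_ia_i,\qquad |x|^2=\Phi(z),\qquad 2x^\top A_ix=\ip{a_i}{y}.
\end{equation}
In this section and the next, constants and the words ``boundedly many'' depend only on $a_1,\dots,a_M$.

Let $L_I=\operatorname{span}\{a_i-a_l:i,l\in I\}$. For a subspace $L$, let $\Pi_L(\zeta)$ be the projection onto $L$ that is orthogonal for the product $(b,d)\mapsto\ip{b}{d\e^\zeta}$. Let $P_L(\zeta)$ be the minimizer of $\Phi$ on $\zeta+L$. These maps are described in Lemma~\ref{lem:proj}. On an $I$-arc we have $z'\in a_i+L_I$ for $i\in I$, and $y\perp L_I$. Therefore
\begin{equation}\label{eq:arc}
z(t)=P_{L_I}\big(z(s)+(t-s)a_i\big)\qquad\text{for $s,t$ in the closure of an $I$-arc and }i\in I .
\end{equation}
In particular $z$ is analytic on each arc.

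\begin{definition}[extremal]
An \emph{extremal} on a compact interval $J$ consists of a measurable $u:J\to\Delta$, a solution $z$ of $z'=a(u)$, a continuous weight $w>0$, and $\varphi\in C^1(J,\R^M)$ such that, with $y=\e^z$,
\[
\varphi_i'=w\,\ip{a_i}{y},\qquad \supp u(t)\subseteq I(t):=\{i:\varphi_i(t)=\max\nolimits_l\varphi_l(t)\}\quad\text{for a.a. }t.
\]
\end{definition}

No bound on $w$ and no boundary condition is imposed. The core of Theorem~\ref{thm:normal} is the following statement, proved in Section~\ref{sec:count}.

\begin{prop}\label{prop:core}
There is $N=N(a_1,\dots,a_M)$ such that every extremal has at most $N$ arcs.
\end{prop}

Call $t$ an \emph{$I$-time} if $I(t)=I$, $\supp u(t)\subseteq I$, the derivative $z'(t)$ exists and equals $a(u(t))$, and $t$ is a density point of $\{s:I(s)=I\}$. Almost every $t$ is an $I$-time for some $I$; we call such times \emph{regular}.

For $i,l\in I$, the function $\varphi_i-\varphi_l$ vanishes at all $I$-times, and no $I$-time is isolated among them. Hence $\ip{a_i-a_l}{y}$ vanishes at all $I$-times, and so does its derivative. Thus, at every $I$-time,
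\begin{equation}\label{eq:Itime}
y\perp L_I,\quad z'y\perp L_I,\qquad\text{that is,}\qquad \Pi_{L_I}(z)\one=0,\quad \Pi_{L_I}(z)z'=0.
\end{equation}
It follows that, at every $I$-time,
\begin{equation}\label{eq:vel}
z'=b-\Pi_{L_I}(z)b\qquad\text{for every }b\in\operatorname{conv}\{a_i:i\in I\}.
\end{equation}

\begin{lemma}[corner inequality]\label{lem:corner}
Let $\Delta'\subseteq\Delta$ be a non-empty polytope and $\psi=\max_{\mu\in\Delta'}\ip\mu\varphi$. Then $\psi'=wm$ a.e., where $m$ is the sum of a Lipschitz function and a non-decreasing function. For almost every $t$ and every $\mu\in\Delta'$ attaining the maximum at $t$,
\[
m=\ip{a(\mu)}{y},\qquad m'=\ip{a(\mu)}{z'y}.
\]
\end{lemma}

\begin{proof}
Use the variable $s=\int w\,dt$, a bi-Lipschitz change of time. In this variable $\ip\mu\varphi$ has the Lipschitz derivative $\ip{a(\mu)}y$. The maximum over the finitely many vertices of $\Delta'$ is therefore semiconvex, and we let $m$ be its derivative. Two a.e.\ differentiable functions have equal derivatives a.e.\ on the set where they agree. Applying this twice gives the formulas when $\mu$ is a vertex. The other maximizers are convex combinations of maximizing vertices.
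\end{proof}

\section{Normal modes: a piecewise turnpike property}\label{sec:turn}

We show that an extremal is close to a broken line with boundedly many edges, whose velocities belong to a fixed finite set.

\begin{prop}[piecewise turnpike]\label{prop:turn}
There are $c,C>0$ and a finite set $\mathcal V\subset\R^n$ such that the domain of every extremal splits into at most $C$ intervals $K$, on each of which
\[
\int_K\e^{c\dist(t,\partial K)}|z'(t)-v|^2\,dt\le C\qquad\text{for some }v\in\mathcal V.
\]
\end{prop}

\begin{proof}
We prove by induction on $r$ the same statement with $|z'-v|$ replaced by $\eta:=|(z'_j-v_j)_{j\in U}|$. Here $U$ is a set of $r$ indices, depending on $K$, and $v\in\R^U$ belongs to a fixed finite set. The case $r=0$ is trivial, and the estimate passes to subintervals. Fix $K,U,v$ with $r<n$. We must subdivide $K$ and add one index to $U$ on each piece.

Let $\Delta'=\{\mu\in\Delta:a(\mu)_j=v_j\text{ for }j\in U\}$. If $\Delta'$ is empty, then $\eta$ is bounded away from zero, so $K$ has bounded length. Any index $j$ can then be added, with $v_j=0$. Assume from now on that $\Delta'\neq\varnothing$.

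\emph{Step 1: an almost monotone quantity.}
Let $\Delta'(t)$ be the face of $\Delta'$ on which $\ip\cdot{\varphi(t)}$ is maximal. Let $\mu(t)$ be its point nearest to $u(t)$, and let $b=a(\mu)$. We claim that
\begin{equation}\label{eq:hoff}
|z'-b|\le C\eta\quad\text{a.e.}
\end{equation}
If the face of $\Delta$ spanned by $I(t)$ meets $\Delta'$, the intersection is $\Delta'(t)$. Then \eqref{eq:hoff} follows from Hoffman's bound \cite{Hof}: the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. If that face misses $\Delta'$, then $\eta$ is bounded away from zero and \eqref{eq:hoff} is trivial.

For the rest of the proof, sums over $j$ run over $j\notin U$. Put $Y=\sum_jy_j$ and $\pi_j=y_j/Y$. With $m$ given by Lemma~\ref{lem:corner} for $\Delta'$, put
\[
Q=\frac1Y\Big(m-\sum_{l\in U}v_ly_l\Big),\qquad V=\sum_j\pi_j(b_j-Q)^2 .
\]
By that lemma, almost everywhere,
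\begin{equation}\label{eq:Q}
Q=\sum_j\pi_j\,a(\mu')_j\quad\text{for every }\mu'\in\Delta'(t),
\end{equation}
and
\[
Q'=\sum_j\pi_j(b_j-Q)z_j'=V+\sum_j\pi_j(b_j-Q)(z'_j-b_j).
\]
The singular part of the measure $dQ$ is non-negative. By \eqref{eq:hoff} we obtain
\begin{equation}\label{eq:dQ}
dQ\ge\big(\tfrac12V-C\eta^2\big)\,dt .
\end{equation}
Since $|Q|\le C$ and $\int_K\eta^2\le C$, the total variation of $Q$ in the interior of $K$ is at most $C$.

\emph{Step 2: an inequality of \L ojasiewicz type.}
Let $G$ be a face of $\Delta'$ and $S$ a non-empty set of indices outside $U$. Call $(G,S)$ \emph{balanced} if $a(\mu')$ is constant on $S$ for some $\mu'\in G$. For each balanced pair fix one such $\mu'$, and let $\cK$ be the finite set of the resulting constants. By compactness there is $\delta>0$ with this property: if for some $\mu'\in G$ the entries of $a(\mu')$ indexed by $S$ differ by at most $2\delta$, then $(G,S)$ is balanced.

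At a given time let $S=\{j\notin U:|b_j-Q|\le\delta\}$. The remaining indices outside $U$ have total $\pi$-mass at most $V/\delta^2$. If $S$ is empty, then $V\ge\delta^2$. Otherwise $(\Delta'(t),S)$ is balanced, and we insert the point fixed for this pair into \eqref{eq:Q}. In both cases
\[
\dist(Q,\cK)\le CV .
\]
Split $K$ into boundedly many intervals inside which $Q$ oscillates by at most a quarter of the smallest gap of $\cK$. On such an interval $K'$, the function $Q$ stays away from all elements of $\cK$ but at most one. Hence there is a single $\kappa\in\cK$ with $|Q-\kappa|\le C_1V$ a.e.\ on $K'$.

\emph{Step 3: adding an index.}
Let $\rho=\exp(c'\dist(t,\partial K'))$, where $c'=\min\{c,1/(4C_1)\}$. Multiply \eqref{eq:dQ} by $\rho$ and integrate by parts over the interior of $K'$:
\[
\frac12\int_{K'}\rho V\le C+\int_{K'}\rho\,d(Q-\kappa)\le C+c'\int_{K'}\rho\,|Q-\kappa|\le C+\frac14\int_{K'}\rho V .
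\]
So $\int_{K'}\rho V\le C$. Since $\sum_j\pi_j(z_j'-\kappa)^2\le C(\eta^2+V)$, we get
\begin{equation}\label{eq:weighted}
\int_{K'}\rho\sum_j\pi_j(z'_j-\kappa)^2\,dt\le C .
\end{equation}
Differentiating $\pi_j=y_j/Y$ gives $\sum_j|\pi_j'|\le2\big(\sum_j\pi_j(z_j'-\kappa)^2\big)^{1/2}$. Also $\int_{K'}\rho^{-1}\le2/c'$. By the Cauchy--Schwarz inequality, $\pi$ has total variation at most $C$ on $K'$. So $K'$ splits into boundedly many intervals, on each of which some fixed $j$ satisfies $\pi_j\ge1/(2n)$. By \eqref{eq:weighted}, this $j$ can be added to $U$, with $v_j=\kappa$.
\end{proof}

The Cauchy--Schwarz inequality gives $\int_K|z'-v|\le C$ on each interval of Proposition~\ref{prop:turn}. Hence, for every $\varepsilon>0$, the domain splits into at most $C(\varepsilon)$ intervals on which $\int|z'-v|\le\varepsilon$ for some $v\in\mathcal V$.

\section{Normal modes: counting the arcs}\label{sec:count}

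We begin with an elementary lemma. In its statement, $[s,t]$ is the interval with endpoints $s$ and $t$, in either order.

\begin{lemma}[almost monotone pieces]\label{lem:mono}
Let $f\ge0$ be continuous on a compact interval $J$. Suppose that for each $s\in J$ there is a continuous function $f_s$ on $J$, made of at most $p$ monotone pieces, such that
\[
|f(t)-f_s(t)|\le\tfrac15\max_{[s,t]}f\qquad\text{for all }t\in J.
\]
Then $J$ splits into at most $2^{p+1}$ intervals, on each of which $f(s)\le2f(t)$ holds either for all $s\le t$ or for all $s\ge t$.
\end{lemma}

\begin{proof}
Call a compact interval $H$ a \emph{bump} if $\max_Hf>2\max_{\partial H}f$. The convex hull of finitely many bumps is a bump.

Suppose that there are $2^p$ disjoint bumps. Let $H_0$ be their hull and $t_0$ a maximum point of $f$ in $H_0$. At least $2^{p-1}$ of them lie strictly on one side of $t_0$; let $H_1$ be their hull. Continuing, we get bumps $H_0\supset\dots\supset H_p$ and, for $i<p$, maximum points $t_i\in H_i\setminus H_{i+1}$ of $f$ on $H_i$.

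Take $s\in H_p$. Let $G_i$ be the closure of the component of $H_i\setminus H_{i+1}$ that contains $t_i$. Then $f_s(t_i)\ge\frac45f(t_i)$, while $f_s<\frac7{10}f(t_i)$ at both ends of $G_i$. So $f_s$ fails to be monotone on $p$ intervals with disjoint interiors, a contradiction.

A family of compact intervals without $2^p$ disjoint members can be pierced by fewer than $2^p$ points. These points cut $J$ into at most $2^p$ closed intervals. None of them contains a bump, because a slightly shortened bump is still a bump. Cutting each of them at a minimum point of $f$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
The \emph{number of changes} in an interval is the supremum of the $r$ for which it contains regular times $t_0<\dots<t_r$ with $I(t_{j-1})\ne I(t_j)$ for all $j$. By \eqref{eq:Itime}, it suffices to bound this number. Suppose instead that it tends to infinity along a sequence of extremals on intervals $J_k$. We omit the index $k$ from $z,y,\varphi$ and the quantities built from them. The symbols $O$ and $o$, and all limits, refer to $k\to\infty$ and are uniform on $J_k$.

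\medskip\emph{Step 0: refinements.}
To \emph{refine} means to pass to a subsequence and to compact subintervals in which the number of changes still tends to infinity. If each $J_k$ is split into a bounded number of pieces, we can refine into one of them. A diagonal argument extends this to splittings into $C(\varepsilon)$ pieces, with $\varepsilon\to0$. By (D2) of the appendix we obtain:
\begin{itemize}
\item[(P1)] functions $f_k:J_k\to\R$ taken from one definable family converge, after refinement, to a constant in $[-\infty,\infty]$.
\end{itemize}
Refine so that the collection $\cE$ of those $I$ for which $J_k$ contains an $I$-time does not depend on $k$, and so that $\cE$ is as small as possible. Each $J_k$ can be divided into three parts whose numbers of changes all tend to infinity. By the minimality of $\cE$, the following therefore holds now and after any further refinement:
\begin{itemize}
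\item[(P2)] for large $k$, the interval $J_k$ contains three disjoint intervals, each of which contains a set of $I$-times of positive measure for every $I\in\cE$.
\end{itemize}

\medskip\emph{Step 1: all velocities have the same limit.}
By Section~\ref{sec:turn}, after refinement there is $v$, independent of $k$, such that
\begin{equation}\label{eq:line}
\int_{J_k}|z'-v|=o(1).\quad\text{Hence }z=\bar z+o(1),\quad\text{where }\bar z(t):=z(t_k)+(t-t_k)v,\quad t_k\in J_k .
\end{equation}
Apply (P1) to $\bar z_l-\bar z_j$ and to the entries of $\Pi_{L_I}(\bar z)$, and recall that $\Pi_{L_I}$ is bounded and Lipschitz. After relabelling the coordinates, we may assume that
\begin{equation}\label{eq:ratios}
y_l/y_j\to r_{lj}\in[0,1]\quad\text{for }l\ge j .
\end{equation}
By \eqref{eq:vel}, we may also assume that $z'=b_I+o(1)$ at $I$-times, for constant vectors $b_I\in\operatorname{conv}\{a_i:i\in I\}$. For $d\neq0$ let $j(d)$ be the first index with $d_j\ne0$, and define
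\[
[d,b]:=\sum_{l\ge j(d)}r_{l\,j(d)}d_lb_l=\lim\frac{\ip{d}{by}}{y_{j(d)}}.
\]
This expression is linear in $b$, and $[d,d]>0$.

Choose $F\in\cE$ minimizing $\ip{b_F}{b_Fy}$ at some point of $J_k$. Along a subsequence, $F$ does not depend on $k$. If $d=b_I-b_F\neq0$, then $[d,b_I+b_F]\ge0$, and so $[d,b_I]\ge\frac12[d,d]>0$.

Let $m$ be given by Lemma~\ref{lem:corner} for $\Delta'=\Delta$, and put $W=m-\ip{b_F}y$. At almost every $I$-time, $W=\ip dy$ and $W'=\ip d{z'y}$. Both vanish if $d=0$. If $d\ne0$, then $W'=y_{j(d)}([d,b_I]+o(1))>0$. Thus $W$ is non-decreasing, and it vanishes at almost every $F$-time. By (P2) this forces $b_I=b_F$ for all $I\in\cE$.

If $b_F\neq v$, then \eqref{eq:line} implies that the length of $J_k$ tends to zero, so \eqref{eq:line} also holds with $b_F$ in place of $v$. We may therefore assume that $v=b_F$. With $\psi=\max_i\varphi_i$ we have shown that
\begin{equation}\label{eq:common}
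v\in\operatorname{conv}\{a_i:i\in I\}\ \text{ for all }I\in\cE,\qquad \psi'=w\ip vy\ \text{ on }J_k .
\end{equation}

\medskip\emph{Step 2: blow-up of the velocities.}
Let $D=\bigcap_{I\in\cE}L_I$. By \eqref{eq:Itime} and continuity, $y\perp D$ on $J_k$. For a subspace $L$ define the vector field
\[
X_L(\zeta)=-\partial_v\big(\Pi_L(\zeta)\one\big)\in L .
\]
By Lemma~\ref{lem:proj}(2), $X_L(\zeta)=-\Pi_L(\zeta)v$ whenever $\e^\zeta\perp L$. Put
\[
X=v+X_D,\qquad B_I=X_{L_I}-X_D\in L_I,\qquad \beta=\max_{I\in\cE}|B_I| .
\]
These functions are evaluated at $z(t)$ unless another argument is shown. By \eqref{eq:vel}, \eqref{eq:common} and $\Pi_D\Pi_{L_I}=\Pi_D$,
\begin{equation}\label{eq:split}
z'=X+B_I\quad\text{and}\quad\Pi_D(z)B_I=0\qquad\text{at $I$-times}.
\end{equation}

To measure the size of these fields, let
\[
\sigma(t)=\e^{-|t|}+\sum_{v[S]\neq v[S']}\exp\big(-\big|\bar z(t)[S]-\bar z(t)[S']\big|\big),
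\]
where $S,S'$ range over the subsets of $\{1,\dots,n\}$. Since $\int_\R\sigma=O(1)$, we can refine, keeping $\bar z$, so that $\int_{J_k}\sigma=o(1)$. The weights $\omega_S$ of Lemma~\ref{lem:proj}(1) satisfy
\[
\partial_v\omega_S=\sum_{S'}(v[S]-v[S'])\,\omega_S\omega_{S'},\qquad \omega_S\omega_{S'}\le C\e^{-|\zeta[S]-\zeta[S']|},\qquad|\nabla\omega_S|\le C\omega_S .
\]
Consequently, for $L=D$ and for $L=L_I$,
\begin{equation}\label{eq:small}
|X_L|+|\nabla X_L|=O(\sigma(t))\quad\text{on the ball }\mathbb B_t=\{\zeta:|\zeta-\bar z(t)|\le1\}.
\end{equation}

For $s\in J_k$ consider the reference curve $z^s(t)=P_D(z(s)+(t-s)v)$. These curves belong to one definable family. By \eqref{eq:split} and $y\perp D$,
\[
z(t)=P_D\Big(z(s)+(t-s)v+\int_s^tB_{I(\cdot)}\Big).
\]
Since $P_D$ is Lipschitz,
\begin{equation}\label{eq:ref}
|z(t)-z^s(t)|\le C\Big|\int_s^t\beta\Big| .
\end{equation}
The right-hand side is $o(1)$ by \eqref{eq:small}, so $z^s(t)\in\mathbb B_t$. Set $f=\beta(z)/\sigma$ and $f_s=\beta(z^s)/\sigma$. By \eqref{eq:small} and \eqref{eq:ref},
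\[
|f(t)-f_s(t)|\le C\Big|\int_s^t\sigma f\Big|\le o(1)\max_{[s,t]}f .
\]
By (D2), Lemma~\ref{lem:mono} applies with $p$ independent of $k$. After refinement we may assume that $f(s)\le2f(t)$ for all $s\le t$ in $J_k$. (In the opposite case, exchange left and right in what follows.) The zeros of $f$ then form an interval, so we may also assume that $f\equiv0$ or $f>0$.

If $f\equiv0$, then $z=z^s$. By (D2), $J_k$ splits into a bounded number of intervals on which all $\ip{a_i-a_l}y$ have constant sign. The same is then true of the differences $\varphi_i-\varphi_l$, so the number of changes is bounded, which is false. Hence $\beta>0$. If $s_k$ is the left end of $J_k$, then
\begin{equation}\label{eq:key}
\sigma(t)\int_{s_k}^t\beta\le2\beta(t)\int_{J_k}\sigma=o(\beta(t)).
\end{equation}
This estimate survives refinement.

Let $H$ be a definable function whose Lipschitz constant on $\mathbb B_t$ is $O(\sigma(t))$. By \eqref{eq:ref} and \eqref{eq:key}, $H(z)=H(z^{s_k})+o(\beta)$. In particular $\beta(z^{s_k})=(1+o(1))\beta$. Applying (P1) to $H(z^{s_k})/\beta(z^{s_k})$, we conclude:
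\begin{itemize}
\item[(P3)] for such $H$, after refinement, $H(z)/\beta$ converges to a constant in $[-\infty,\infty]$.
\end{itemize}
So we may assume that $B_I/\beta\to h_I\in L_I$ for each $I\in\cE$, with $\max_I|h_I|=1$.

\emph{The vectors $h_I$ are not all equal.} Indeed, a common value $h$ would belong to $D$. At an $I$-time, \eqref{eq:split} would then give $h=\Pi_D(z)(h-B_I/\beta)=o(1)$, which is absurd.

\medskip\emph{Step 3: normalized switching functions.}
At $I$-times, $B_I=(z'-v)-X_D$ lies in the closed polyhedral cone generated by $D$ and the vectors $a_i-v$, $i\in I$. Hence $h_I\in\sum_{i\in I}\kappa_i(a_i-v)+D$ for some $\kappa_i\ge0$. The function $\chi_I=\sum_{i\in I}\kappa_i(\varphi_i-\psi)$ is non-positive and vanishes at $I$-times. By \eqref{eq:common}, $\chi_I'=w\ip{h_I}y$.

Let $d=h_I-h_{I'}\neq0$, with $I,I'\in\cE$. Then $\chi_I-\chi_{I'}$ is non-negative at $I$-times and non-positive at $I'$-times. By (P2) it has three zeros. By Rolle's theorem, $\ip dy$ has at least two zeros in $J_k$.

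For $l\ge j$ let $\rho_{lj}(\zeta)=\e^{\zeta_l-\zeta_j}$, which is bounded on $\mathbb B_t$ by \eqref{eq:ratios}. If $v_l\neq v_j$, it is $O(\sigma(t))$ there. So \eqref{eq:small} shows that
\begin{equation}\label{eq:rho}
\partial_X\rho_{lj}=(X_l-X_j)\rho_{lj}\quad\text{and its gradient are }O(\sigma(t))\text{ on }\mathbb B_t .
\end{equation}
Define
\[
g_d=\sum_{l\ge j(d)}d_l\,\rho_{l\,j(d)},\qquad\text{so that}\qquad g_d(z)=\ip dy/y_{j(d)} .
\]
By \eqref{eq:ratios}, $g_d(z)$ converges to a constant, and this constant is $0$ because $g_d(z)$ has zeros. By \eqref{eq:rho} and (P3), we may assume that $(\partial_Xg_d)(z)/\beta\to\alpha_d\in[-\infty,\infty]$ for each of the finitely many $d$. For any vector $b$ we have $\partial_bg_d=\sum_ld_lb_l\rho_{l\,j(d)}-b_{j(d)}g_d$. So, for every $G\in\cE$, \eqref{eq:split} gives
\begin{equation}\label{eq:gd}
\frac d{dt}g_d(z)=(\partial_Xg_d)(z)+\beta\big([d,h_G]+o(1)\big)\quad\text{at $G$-times}.
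\end{equation}
If $\alpha_d$ were infinite, $g_d(z)$ would be strictly monotone and could not have two zeros. So $\alpha_d$ is finite. Integrating \eqref{eq:gd} from a zero gives $|g_d(z)|\le C\int_{J_k}\beta$. By \eqref{eq:key},
\begin{equation}\label{eq:end}
\sigma\,g_d(z)=o(\beta)\quad\text{at the right end of }J_k .
\end{equation}

\medskip\emph{Step 4: a set of modes that cannot recur.}
For $F,I\in\cE$ with $d=h_I-h_F\neq0$, put
\[
\Gamma(F,I)=\alpha_d+\tfrac12[d,h_I+h_F].
\]
We claim that some $F$ satisfies $\Gamma(F,I)\ge0$ for all $I$ with $h_I\ne h_F$.

If not, there is a cycle $F_0,F_1,\dots,F_q=F_0$ with $\Gamma(F_{p-1},F_p)<0$ for all $p$. Let $d_p=h_{F_p}-h_{F_{p-1}}$, $j=\min_pj(d_p)$ and $r_p=r_{j(d_p)\,j}$. Since $\sum_pd_p=0$, we have the identity $\sum_p\rho_{j(d_p)\,j}\,g_{d_p}\equiv0$. Differentiate it along $X$, evaluate at the right end of $J_k$, and divide by $\beta$. By \eqref{eq:rho} and \eqref{eq:end}, the limit is $\sum_pr_p\alpha_{d_p}=0$. Moreover
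\[
\sum_pr_p\,[d_p,h_{F_p}+h_{F_{p-1}}]=\sum_{l\ge j}r_{lj}\sum_p\big(h_{F_p,l}^2-h_{F_{p-1},l}^2\big)=0 .
\]
Hence $\sum_pr_p\Gamma(F_{p-1},F_p)=0$. This is impossible, because all $r_p\ge0$ and one of them equals $1$. The claim follows.

With this $F$, consider the Lipschitz function $W=-\ip{h_F}y$. Since $h_I\in L_I$, \eqref{eq:Itime} shows that $W=\ip dy$ and $W'=\ip d{z'y}$ at $I$-times, where $d=h_I-h_F$. Both vanish if $d=0$. If $d\ne0$, then \eqref{eq:gd} gives, for large $k$,
\[
W'-z'_{j(d)}W=y_{j(d)}\,\beta\,\big(\Gamma(F,I)+\tfrac12[d,d]+o(1)\big)>0 .
\]
So there is a bounded measurable function $\kappa$ such that $W\exp(-\int\kappa)$ is non-decreasing, with positive derivative at almost every $I$-time whenever $h_I\neq h_F$. Such an $I$ exists by Step 2. But $W$ vanishes at all $F$-times. This contradicts (P2).
\end{proof}

To pass from extremals to efficient controls, we approximate an efficient point by minimizers of weighted costs. This idea goes back to Arrow, Barankin and Blackwell \cite{ABB}.

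\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $u$ be efficient on $(0,T)$, with clocks $\tau$ and logarithmic state $z$. Fix $S<T$. By compactness, the functional
\[
\tilde u\mapsto\int_0^S\exp\big(k\Phi(\tilde z)-k\Phi(z)\big)\,dt+k\,|\tilde\tau(S)-\tau(S)|^2
\]
has a minimizer $u^k$. Its first variation shows that $u^k$ is an extremal on $[0,S]$, with
\[
w=k\exp\big(k\Phi(z^k)-k\Phi(z)\big),\qquad \varphi_i(t)=-\int_t^Sw\,\ip{a_i}{y^k}\,ds-2k\big(\tau^k_i(S)-\tau_i(S)\big).
\]
By Proposition~\ref{prop:core} and Lemma~\ref{lem:clos}, a limit point $\hat u$ of $(u^k)$ has at most $N$ arcs on $(0,S)$.

The minimum value is at most $S$, as the choice $\tilde u=u$ shows. Hence $\hat\tau(S)=\tau(S)$, and $\Phi(\hat z)\le\Phi(z)$ on $[0,S]$. Since $\Phi$ is strictly convex, the control $(u+\hat u)/2$ contradicts efficiency unless $\hat z=z$ on $[0,S]$. By \eqref{eq:arc}, $z$ is therefore analytic on each arc of $\hat u$.

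By Lemma~\ref{lem:exch}, $u_iu_l=0$ a.e.\ on the open set where $\ip{a_i-a_l}y\neq0$. So $\ip{a_i}y=\ip{z'}y$ a.e.\ on $\{u_i>0\}$. On an arc of $\hat u$ both sides are analytic. They thus agree identically for every $i$ that $u$ uses on a subset of positive measure of that arc. Each arc of $\hat u$ is therefore an arc of $u$. Letting $S\to T$ and using Lemma~\ref{lem:clos} proves the first assertion.

The vectors $(A_i+A_i^\top)x_0$ are affinely independent exactly when the $a_i$ are. In that case $u$ is an affine function of $z'$, and the second assertion follows from \eqref{eq:arc}.
\end{proof}

\section{Two modes with real spectra}\label{sec:two}

In this section ``boundedly many'' means at most a number that depends only on $n$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Write $\theta=\tau_1$, so that $\tau_2=t-\theta$, and put
\[
E(t,\theta)=\big|\exp\big(\theta A_1+(t-\theta)A_2\big)x_0\big|^2 .
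\]
Commuting matrices are simultaneously triangularizable, so the exponent has real spectrum. By (D1), these analytic functions form a definable family with parameters $A_1,A_2,x_0$.

A \emph{path} is a Lipschitz function with slope in $[0,1]$. Its \emph{profile} is the value of $E$ along it. Let $\theta$ be the path of an efficient control, and let $e(t)=E(t,\theta(t))$. We have $E_\theta=2x^\top(A_1-A_2)x$. If $E_\theta\equiv0$, then $(0,T)$ is a single singular arc. So assume that $Z=\{E_\theta=0\}$ has empty interior.

An open interval on which the path stays in $Z$ is a singular arc. By Lemma~\ref{lem:exch}, one on which it avoids $Z$ consists of at most two bang arcs. It thus suffices to show that $\{t:(t,\theta(t))\in Z\}$ has boundedly many components.

\medskip\emph{Step 1: a cell decomposition.}
Let $\Lambda(t,\theta)=(t,E(t,\theta))$. The interval $(0,T)$ splits into boundedly many points and open intervals $K$ of the following kind. On $K$ there are boundedly many definable $C^1$ functions $-1=e_0<e_1<\dots<e_p$. Together with $e_{p+1}=\infty$ they bound open strips $\Sigma_i=\{(t,s):t\in K,\ e_{i-1}(t)<s<e_i(t)\}$, and the following properties hold.
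\begin{itemize}
\item[(i)] The preimage under $\Lambda$ of the graphs of the $e_i$ consists of boundedly many disjoint graphs of $C^1$ functions $\gamma$. For each of them, $\gamma'$ and $\gamma'-1$ have constant sign. Over $K$, the set $Z$ is a union of some of these graphs.
\item[(ii)] These graphs cut $K\times\R$ into open \emph{sheets}. Each sheet is mapped by $\Lambda$ diffeomorphically onto a strip.
\item[(iii)] For a sheet $B$ over $\Sigma_i$, let $r_B^-<r_B^+$ be the smaller and the larger of $E_t$ and $E_t+E_\theta$, regarded as functions on $\Sigma_i$. The difference of any two such functions, for any sheets over $\Sigma_i$, has constant sign.
\end{itemize}
To obtain this, use (D3) to decompose the $(t,\theta)$-plane compatibly with $Z$. On each open cell, $E_\theta\ne0$. Next decompose the image plane compatibly with the images of all cells, the line at height $-1$, and the signs in (iii). Finally pull back by $\Lambda$ and subdivide the time axis once more. Note that a locally Lipschitz curve in $\Sigma_i$ lifts to a path in $B$ exactly when its slope lies in $[r_B^-,r_B^+]$.

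We prove by induction on $i$ that $\{e\le e_i\}$ and $\{e=e_i\}$ have boundedly many components in $K$. This suffices by (i), since on each component of $\{e=e_i\}$ the path follows a single graph. For $i=0$ both sets are empty. For the induction step we work in one component $K'$ of $\{e>e_{i-1}\}$.

Consider first an interval on which $e\ge e_i$. Suppose that the path meets a graph $\gamma$ over $e_i$ twice in this interval. By the mean value theorem and (i), $\gamma$ is itself a path. Its profile is $e_i\le e$, so efficiency forces $e=e_i$ between the two meetings. Hence $\{e=e_i\}$ has boundedly many components in that interval. It remains to bound the number of \emph{dips}, by which we mean the components of $\{e<e_i\}\cap K'$ with compact closure in $K'$.

\medskip\emph{Step 2: dips.}
During a dip the path lies in a single sheet $B$ over $\Sigma_i$; we call it a $B$-dip. It starts and ends on the boundary graph $\gamma_B$ of $B$ on which $E=e_i$. The map $\Lambda$ is a homeomorphism from $\bar B:=B\cup\operatorname{graph}\gamma_B$ onto $\Sigma_i\cup\operatorname{graph}e_i$.

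By Lemma~\ref{lem:exch}, the profile has slope $r_B^-$ on a first part of the dip and $r_B^+$ on a second part. Both parts are non-empty, for otherwise (i) would make $\gamma_B$ a line that coincides with the path. By the mean value theorem and (i), it follows that $0<\gamma_B'<1$.

At most two sheets carry dips in $K'$. Indeed, a path visiting three sheets would cross the middle one completely, and its profile would reach $e_{i-1}$. We also have the following.
\begin{itemize}
\item[($*$)] Let $a<b$ lie in the closures of two different $B$-dips, or let $a=b$ be a common endpoint of two such dips. Then no path in $\bar B$ with profile at most $e$ joins $(a,\theta(a))$ to $(b,\theta(b))$.
\end{itemize}
Suppose that there is such a path, and extend it by $\theta$. By efficiency its profile equals $e$, so it agrees with $\theta$ on both dips. Assume that $B$ lies above $\gamma_B$; the other case follows by exchanging the two clocks. Then $E$ is strictly decreasing in $\theta$ on $\bar B$. The slope of the path is $0$ on the second part of the earlier dip, and $1$ on the first part of the later dip. We can therefore raise the path slightly between these two parts, while staying in $\bar B$. This lowers the profile and contradicts efficiency.

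In particular, \emph{between two dips in one sheet there is a dip in the other sheet}. Otherwise the lift of $\min(e,e_i)$, which follows $\gamma_B$ outside the dips, would violate ($*$). So we may assume that two sheets $B,C$ carry dips, and we name them so that $r_B^-\le r_C^-$.

We claim that $r_C^-<r_B^+$. If not, lift the first part of a $C$-dip to $\bar B$, where again $B$ lies above $\gamma_B$, say. The lift starts on the increasing graph $\gamma_B$ and has slope at most $0$, so it cannot lie in $B$. This proves the claim.

If $r_C^+\le r_B^+$, the lift of $\min(e,e_i)$ to $\bar B$ is a path. By ($*$) there is then at most one $B$-dip, and so there are at most three dips in all. The remaining case is
\begin{equation}\label{eq:cones}
r_B^-\le r_C^-<r_B^+<r_C^+ .
\end{equation}

\medskip\emph{Step 3: a depth function.}
Assume \eqref{eq:cones}, and fix a compact interval $K''\subset K'$. It suffices to bound the number of dips in $K''$ independently of $K''$.

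Lift a point $(t,s)$ to $\bar B$, and let $\phi_B(t,s)$ be the clock that is at rest when the profile has slope $r_B^+$. Lift it to $\bar C$, and let $\phi_C(t,s)$ be the clock that is at rest when the profile has slope $r_C^-$. Each clock runs at unit speed at the other extreme slope. So $\partial_s\phi_B<0<\partial_s\phi_C$ on $\Sigma_i$.

The functions $\phi_B(t,e_i(t))$ and $\phi_C(t,e_i(t))$ have derivatives in $(0,1)$. Extend them affinely from $K''$ to $C^1$ diffeomorphisms $f_B,f_C$ of $\R$, and define
\[
\cD=f_B^{-1}\circ\phi_B-f_C^{-1}\circ\phi_C\qquad\text{for }t\in K''.
\]
Then $\cD=0$ on the graph of $e_i$, and $\partial_s\cD<0$ on $\Sigma_i$. Along a curve $s(t)$ in $\Sigma_i$, the derivative of $\cD$ is a combination of $r_B^+-s'$ and $r_C^--s'$ with positive coefficients. It is therefore a positive multiple of $r-s'$, for a function $r$ with $r_C^-<r<r_B^+$.

The map $\cD(t,\cdot)$ sends $(e_{i-1}(t),e_i(t)]$ onto an interval $[0,\cD_*(t))$. The functions $\cD_*$, with values in $(0,\infty]$, belong to one definable family. By (D2), after splitting $K''$ into boundedly many intervals, we may assume that $\cD_*$ is monotone. Let $\delta(t)=\cD(t,\min(e,e_i)(t))$ be the depth of the profile.

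Suppose that a $B$-dip ends at $a$, a $C$-dip starts at $b>a$, and a third dip lies between them. Let $t_*$ be a maximum point of $\delta$ on $[a,b]$. It belongs to a dip inside $(a,b)$.

If this is a $B$-dip, put $\tilde\delta(t)=\max_{[a,t]}\delta$ for $t\in[a,t_*]$. We have $\tilde\delta(t)=\delta(t')\le\delta(t_*)$ for some $t'\le t$. Hence
\[
\tilde\delta(t)<\min\{\cD_*(t'),\cD_*(t_*)\}\le\cD_*(t).
\]
So $\tilde\delta$ is the depth of a continuous curve $\tilde e\le e$, with equality at $a$ and $t_*$. This curve follows $e_i$ as long as $\tilde\delta=0$, and afterwards it is locally Lipschitz. There, at almost every time, either $\tilde\delta'=0$, or $\tilde\delta=\delta$ and $\tilde\delta'=\delta'>0$. Its slope is accordingly $r$, $r_B^-$ or $r_C^-$. By \eqref{eq:cones} all three lie in $[r_B^-,r_B^+]$. The lift of $\tilde e$ to $\bar B$ violates ($*$).

If $t_*$ belongs to a $C$-dip, use $\tilde\delta(t)=\max_{[t,b]}\delta$ on $[t_*,b]$ instead. The possible slopes are now $r$, $r_B^+$ and $r_C^+$, all in $[r_C^-,r_C^+]$. The lift to $\bar C$ violates ($*$).

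So there is no such triple of dips. Three $B$-dips would produce one, since a $C$-dip lies between the last two. There are thus at most two $B$-dips and at most three $C$-dips in each of our boundedly many intervals. This completes the induction.
\end{proof}

\section{Passing to the infinite horizon}\label{sec:hor}

The limit passage below is a special case of the pattern preservation argument of \cite[Theorem 2.7]{DF}. We repeat it because it is short in our setting.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For $T<\infty$, the functional $\cF_T$ is lower semicontinuous on $\cU$, by \eqref{eq:clock} and Fatou's lemma. So is $\cF_\infty=\sup_T\cF_T$. Since $\cU$ is compact, minimizers exist.

Let $u$ be a minimizer of finite cost. Suppose that $\tilde u$ and $S$ violate its efficiency, and replace $\tilde u$ by $u$ after time $S$. By \eqref{eq:clock}, the two states agree after $S$. The control $\tilde u$ satisfies the state constraint and pays the same price on $(0,S)$. By (a) its running cost is strictly smaller, which is absurd. So $u$ is efficient, and (1) follows from Theorems~\ref{thm:normal} and~\ref{thm:two}.

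For (2), extract a subsequence with $u_k\to u_\infty$. For every finite $S$,
\[
\cF_S(u_\infty)\le\liminf_k\cF_S(u_k)\le\liminf_k\min\cF_{T_k}\le\min\cF_\infty .
\]
Letting $S\to\infty$ shows that $u_\infty$ minimizes $\cF_\infty$. The rest follows from (1) and Lemma~\ref{lem:clos}.
\end{proof}

\section{Applications and examples}\label{sec:appl}

\subsection{Switched systems with quadratic cost}
We take $\cF_T(u)=\int_0^T|x^u|^2\,dt$, as in \cite[Section 8.1]{DF}.

\begin{example}[singular arcs are unavoidable]
Let $A_1=\diag(-3,1)$ and $A_2=\diag(1,-3)$, and let both entries of $x_0$ be non-zero. The constant control $(\frac12,\frac12)$ has finite cost on $(0,\infty)$, while a final bang arc has infinite cost. By Corollary~\ref{cor:main}, every minimizer of $\cF_\infty$ reaches the set $x_1^2=x_2^2$ in finite time and then slides on it forever.
\end{example}

\begin{example}[the bound grows with the dimension]
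Choose $p_1,\dots,p_n$ so that $\sum_jp_j\e^{-jt}$ changes sign $n-1$ times on $(0,\infty)$. Let
\[
A_2=-\tfrac12\diag(1,\dots,n),\qquad A_1=A_2+\tfrac\varepsilon2\diag(p_1,2p_2,\dots,np_n),\qquad x_0=\one .
\]
The gradient of $\cF_\infty$ with respect to $u_1$ is
\[
\varepsilon\sum_jjp_j\int_t^\infty\e^{-js+\varepsilon jp_j\tau_1(s)}\,ds=\varepsilon\Big(\sum_jp_j\e^{-jt}+O(\varepsilon)\Big),
\]
uniformly in $u$ and $t$. For small $\varepsilon>0$, a minimizer thus has $u_1$ alternately equal to $0$ and $1$ on $n$ intervals. Since it is analytic on each arc, it has at least $n$ arcs. Hence $N(n)\ge n$ in Theorem~\ref{thm:two}.
\end{example}

\begin{example}[commutativity is not enough]
Let $\Omega=\left(\begin{smallmatrix}0&-1/2\\2&0\end{smallmatrix}\right)$, $A_1=-\Id+\Omega$, $A_2=-\Id+2\Omega$ and $x_0=(1,0)$. The modes commute, but they are not normal and their spectra are not real. With $\vartheta=\tau_1+2\tau_2$ we have
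\[
|x|^2=\e^{-2t}(1+3\sin^2\vartheta),\qquad x^\top(A_2-A_1)x=\tfrac32\e^{-2t}\sin2\vartheta .
\]
Since $\vartheta'\ge1$, there are no singular arcs. The gradient of $\cF_\infty$ with respect to $u_2$ is $3\int_t^\infty\e^{-2s}\sin2\vartheta(s)\,ds$. On a final bang arc it would be a damped sinusoid, which changes sign, so such an arc is not optimal. Hence no minimizer of $\cF_\infty$ has finitely many arcs. By Lemma~\ref{lem:clos} and the limit passage of Section~\ref{sec:hor}, the number of arcs of the finite-horizon minimizers tends to infinity with $T$.
\end{example}

\subsection{Treatment scheduling}
Consider $n$ strains of a pathogen with loads $y_j>0$, and $M$ treatments. Strain $j$ grows at the rate $(a_i)_j$ under treatment $i$, so that $y'=a(u)y$. This is the model of \cite{HV,Col} with mutations neglected. We minimize
\[
\int_0^T\ell\Big(t,\sum_jy_j\Big)+\ip\lambda u\,dt\qquad\text{subject to}\qquad\sum_jy_j(t)\le R(t),
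\]
with $\ell,\lambda,R$ as in (a) and (b).

\begin{prop}[optimal schedules]
Let $a_1,\dots,a_M$ be affinely independent. Every optimal schedule of finite cost consists of at most $N(a_1,\dots,a_M)$ phases, and it is analytic in each phase. If $T=\infty$, it converges as $t\to\infty$. In particular, cycling forever among pure treatments is never optimal.
\end{prop}

\begin{proof}
Apply Corollary~\ref{cor:main} and Theorem~\ref{thm:normal} with $x_j=\sqrt{y_j}$ and $A_i=\frac12\diag(a_i)$. By \eqref{eq:arc}, the control is definable on its last arc. It is bounded, so by (D2) it has a limit.
\end{proof}

\section{Conclusions}
For commuting normal modes, and for two commuting modes with real spectra, the finite pattern that a preservation theorem needs as input always exists, provided that the running cost increases strictly with the norm of the state. The same bound holds for every infinite-horizon optimum of finite cost.

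Two questions remain open. Our proof of Theorem~\ref{thm:normal} is by contradiction, and we do not know whether its bound can be made to depend only on $n$ and $M$. We also do not know whether Theorem~\ref{thm:two} extends to three or more commuting modes with real spectra.

\appendix
\section{Definable families and weighted projections}\label{sec:app}

A set or function is \emph{definable} if it is described by a first-order formula over $(\R,+,\cdot,<,\exp)$, with real constants allowed. A \emph{definable family} is given by one such formula with parameters. By Wilkie's theorem \cite{Wil}, every definable subset of $\R$ is a finite union of points and intervals. We use the following standard facts; see \cite[Chapters 3 and 7]{vdD}.
\begin{itemize}
\item[(D1)] Compositions, inverses, derivatives, limits and unique minimizers of definable functions are definable, also in families. The matrix exponential is definable on the matrices with real spectrum. Indeed, such a matrix is similar to $D+K$, with $D$ real diagonal, $K$ nilpotent and $DK=KD$, and then $\e^{D+K}=\e^D\sum_{j<n}K^j/j!$.
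\item[(D2)] For a definable family of functions of one variable there is $p$ with this property. The domain of each member splits into at most $p$ points and open intervals, and on each interval the function is monotone and has constant sign.
\item[(D3)] Given finitely many definable subsets of $\R^2$, the first axis splits into finitely many points and open intervals with this property. Over each interval, every given set is a union of cells, the cells being the graphs of finitely many ordered definable $C^1$ functions and the open regions they delimit. For sets in a definable family, the decomposition can be chosen in a definable family, with a bounded number of cells.
\end{itemize}

The first formula of the next lemma goes back to Jacobi; see \cite{BT} for a modern account.

\begin{lemma}\label{lem:proj}
Let $L\subseteq\R^n$ be a subspace.
\begin{enumerate}
\item There are a family of sets $S\subseteq\{1,\dots,n\}$, constants $c_S>0$ and constant matrices $\Pi_S$ such that
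\[
\Pi_L(\zeta)=\sum_S\omega_S(\zeta)\,\Pi_S,\qquad\omega_S(\zeta)=\frac{c_S\e^{\zeta[S]}}{\sum_{S'}c_{S'}\e^{\zeta[S']}} .
\]
In particular $\Pi_L$ is bounded, globally Lipschitz, analytic and definable.
\item For every $v\in\R^n$ we have $\partial_v\Pi_L=\Pi_L\diag(v)(\Id-\Pi_L)$.
\item Suppose that $L$ is orthogonal to a vector with positive entries. Then $P_L(\zeta)$ exists for all $\zeta$, and it is the only point $\zeta'\in\zeta+L$ with $\e^{\zeta'}\perp L$. The map $P_L$ is globally Lipschitz, analytic and definable.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $L=\{0\}$ is trivial. Otherwise let the columns of a matrix $K$ form a basis of $L$, and let $Y=\diag(\e^\zeta)$. Then $\Pi_L=K(K^\top YK)^{-1}K^\top Y$, and differentiation gives (2).

Cramer's rule and the Cauchy--Binet formula give (1). Here $S$ ranges over the sets of rows that form an invertible square submatrix $K_S$, $c_S=(\det K_S)^2$, and $\Pi_Sb=KK_S^{-1}(b_j)_{j\in S}$.

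In (3), every non-zero vector of $L$ has a positive entry. So the strictly convex function $\Phi$ is coercive on $\zeta+L$, and its unique critical point there is its minimizer. By the implicit function theorem, $P_L$ is analytic with derivative $\Id-\Pi_L(P_L(\zeta))$. This derivative is bounded by (1).
\end{proof}

\end{document}
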